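# Partial least squares and Beer's law with a finite noisy training set: uniform bounds and worst-case asymptotics

Claude

*Autonomous unpublished manuscript*

Partial least squares (PLS) is the standard calibration method for spectra that obey Beer's law. For a mixture of $K$ components in white noise, Nadler and Coifman proved that PLS attains the optimal mean squared error of prediction (MSEP) if the training set is noise-free or infinite. In this paper we treat $n$ training spectra with $p$ wavelengths and Gaussian white noise. The number of latent variables is chosen by an explicit rule that uses $K$ and an estimate of the noise level. We prove that, with high probability, the MSEP is within a factor $1+O(\gamma+\delta^2)$ of the optimum, where $\gamma=p/n$ and $\delta$ is the relative error, assumed small, in the training covariance of the concentrations. The constant is absolute. We then study the worst case over mixtures whose weakest signal-to-noise ratio is at least $\lambda$, with $\delta=0$ and a known noise level. Suppose that $2\le K=o(n)$, that $K\lambda=o(p)$, and that $\lambda$ is large compared with $1+\gamma$ and with $\min\{K,\log_+(n/p)\}^2$. Then the worst-case median relative excess MSEP of our rule is asymptotically $\gamma(\gamma+2)/\lambda$, and no other choice of the number of latent variables does better. The corresponding values are $\gamma(\gamma+1)/\lambda$ for principal component regression with the true rank and $\gamma/\lambda$ for the best possible method.

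## 1. INTRODUCTION

Multivariate calibration uses a training set of spectra to predict the concentration of one substance in a mixture. By Beer's law, a spectrum is a linear combination of the responses of $K$ components, to which the instrument adds noise. Nadler and Coifman [1] analyzed PLS under this model. Without noise, they showed that it reaches the net analyte signal in at most $K$ steps. With white noise and an infinite training set, they showed that it minimizes the MSEP, as does principal component regression (PCR). They left open the case of a training set that is both finite and noisy.

Several parts of this case have since been studied. The asymptotic expansions of Reference [2] exhibit an error term proportional to $p^2/n^2$. Chun and Keleş [3] showed that PLS can be inconsistent unless $p/n\to0$, while Cook and Forzani [4] found regimes with $p\gg n$ in which it predicts well. Ahn and Bae [5] showed that the best number of latent variables can be smaller than the number of factors. Finite-sample bounds appear in References [6,7], with constants that depend on the conditioning of a Krylov space. Early stopping for a fixed design is treated in Reference [8]. Lu, Goodhill and Hu [9] showed that, for bounded covariances and $p$ proportional to $n$, PLS does not in general find the best predictor in its own search space.

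For other methods, Bing *et al.* [10] bounded the risk of PCR in factor models. Dicker and Foster [11] and Zhao [12] identified and removed a bias of PCR caused by inflated sample eigenvalues. Dang, Patil and Rinaldo [13] obtained minimax rates, up to constants, for prediction from noisy covariates with $p$ proportional to $n$. To our knowledge, these works give neither a multiplicative guarantee for PLS that is uniform over all mixtures, nor its worst-case leading constant.

Our results concern Gaussian white noise and the relative excess error $\Delta=\mathrm{MSEP}/\mathrm{MSEP}_{\rm opt}-1$. We describe them here for a known noise level and a training set whose concentrations have the population covariance; the upper bounds allow errors in both. First we give a rule that uses at most $K$ latent variables and achieves $\Delta=O(p/n)$ for every mixture (Theorem 1). The responses may overlap arbitrarily strongly, their strengths may differ by any factor, and $K$ may grow with $n$. The two optimality statements of Reference [1] correspond to the cases of zero noise and $n\to\infty$.

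We then sharpen the bound when the weakest signal-to-noise ratio $\lambda$ is large compared with $1+\gamma$, where $\gamma=p/n$ (Theorem 2), and prove lower bounds (Theorem 3). For $p\ge n$ and $K/n$ small, the worst-case error of PLS has order
$$\frac Kn+\frac{\gamma(1+\gamma)}{1+\gamma+\lambda}$$
for all $\lambda\ge0$. In the asymptotic regime stated in the abstract, the worst-case errors of optimally stopped PLS, of PCR and of the best method are
$$\frac{\gamma^2+2\gamma}{\lambda},\qquad \frac{\gamma^2+\gamma}{\lambda},\qquad \frac{\gamma}{\lambda}.$$
The $\gamma^2$ term is the effect found in References [2,11,12], and the order $\gamma/\lambda$ agrees with Reference [13]. The additional $\gamma/\lambda$ for PLS has a different origin: one step can stop short of a weak signal direction, and the next can overshoot it by the same amount. For $p\ll n$ in this regime, the worst-case excess error of PLS is therefore twice that of PCR.

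Sections 2 and 3 describe the algorithm and the model. Arbitrary mixtures are treated in Section 4, and mixtures well above the noise in Section 5. Section 6 constructs least favorable examples, and Section 7 is a summary.

## 2. THE PLS ALGORITHM

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\langle u,v\rangle_S=u^TSv$, $\|v\|_S^2=v^TSv$ and $\log_+=\max\{0,\log\}$. The letters $c$ and $C$ denote small and large positive absolute constants, which may change between occurrences. Constants in $O(\cdot)$ are absolute unless stated otherwise.

### 2.2. PLS on a finite training set

Let $X\in\mathbb R^{n\times p}$ and $\mathbf y\in\mathbb R^n$ hold the training spectra and responses, both divided by $\sqrt n$. Put $S=X^TX$, $s=X^T\mathbf y$ and $\ell(b)=\|\mathbf y-Xb\|^2$. The PLS regression vector $b_a$ with $a$ latent variables minimizes $\ell$ over
$$\mathcal K_a=\mathrm{Span}\{s,Ss,\dots,S^{a-1}s\}$$
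and is the $a$th conjugate gradient iterate [14,15]. Set $b_0=0$ and
$$r_a=\mathbf y-Xb_a,\qquad \ell_a=\|r_a\|^2,\qquad w_a=X^Tr_a,\qquad h_a=\sum_{j=0}^a\|w_j\|^{-2}.$$
Thus $w_a$ is the next unnormalized weight vector. Let $m$ be the first index with $w_m=0$. For $a\ge m$ we set $b_a=b_m$ and $h_a=\infty$.

We recall some classical identities [16], for indices at most $m$. Since $r_j\perp X\mathcal K_j$, we have $r_i\cdot r_j=\ell_j$ and $w_i\cdot w_j=0$ for $i<j$. Also $w_j\cdot b_a=r_j\cdot(r_0-r_a)=\ell_j-\ell_a$ for $j<a$, so
$$b_a=\sum_{j<a}\frac{\ell_j-\ell_a}{\|w_j\|^2}\,w_j.\tag{1}$$
In particular $\|b_a\|$ increases with $a$. For coefficients $\varphi_j$ with partial sums $\Phi_j=\varphi_0+\dots+\varphi_j$,
$$\Big\|\sum_{j\le a}\varphi_jr_j\Big\|^2=\sum_{j<a}(\ell_j-\ell_{j+1})\Phi_j^2+\ell_a\Phi_a^2.\tag{2}$$
Let $\bar b_a=\sum_{j\le a}\pi_jb_j$, where $\pi_j=\|w_j\|^{-2}/h_a$, with $\pi_m=1$ if $a=m$. The vectors $s-Sb$ with $b\in\mathcal K_a$ are the affine combinations of $w_0,\dots,w_a$. Hence
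$$1/h_a=\|s-S\bar b_a\|^2=\min_{b\in\mathcal K_a}\|s-Sb\|^2.\tag{3}$$

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $S$, with unit eigenvectors $\psi_j$, and let $\nu$ put mass $(\psi_j\cdot s)^2$ at $\mu_j$. Then $w_a=R_a(S)s$ and $r_a=R_a(XX^T)\mathbf y$, where $R_a$ is the orthogonal polynomial of degree $a$ for $\nu$ with $R_a(0)=1$. Its roots lie in the convex hull of the support of $\nu$. Reading (1) as a polynomial identity and evaluating at zero gives
$$\rho_a:=-R_a'(0)=\sum_{j<a}\frac{\ell_j-\ell_a}{\|w_j\|^2}.\tag{4}$$
Thus $\rho_a$ increases with $a$. It is also the sum of the reciprocals of the roots of $R_a$.

### 2.3. The number of latent variables

Given an estimate $\hat\sigma$ of the noise level, let $A$ be the first $a\ge0$ for which either $a=K$ or
$$\frac1{h_a}\le T_a:=2\,\frac pn\,\hat\sigma^2\max\{\ell_a,\hat\sigma^2\|b_a\|^2\}.\tag{5}$$
Paige and Saunders [17] compare $\|w_a\|$ with $\|r_a\|$ in their stopping test, and Hanke [18] uses a harmonic sum like $h_a$ for a related iteration. The particular threshold in (5), including the factor 2, is what gives the best constant here.

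## 3. THE MODEL FOR THE INPUT DATA

As in Reference [1], a measured spectrum is
$$x=Vz+\sigma\xi,\qquad z=(y,u_1,\dots,u_{K-1})^T.$$
The $K$ columns of $V$ are linearly independent responses, and $\xi\sim N(0,I_p)$ is independent of $z$. We assume that the means have been removed. The concentrations $z$ may have any distribution with mean zero and nonsingular covariance $\Gamma$. For a new sample, let $\mathrm{MSEP}(b)=\mathbb E(y-b\cdot x)^2$ and $\mathrm{MSEP}_{\rm opt}=\min_b\mathrm{MSEP}(b)$. For $\sigma>0$ put
$$\Delta(b)=\mathrm{MSEP}(b)/\mathrm{MSEP}_{\rm opt}-1.$$

The training concentrations $z_1,\dots,z_n$ may be designed or random. We condition on them, so probabilities refer to the independent training noise. With $\hat\Gamma=n^{-1}\sum z_iz_i^T$, we assume
$$(1-\delta)\hat\Gamma\preceq\Gamma\preceq(1+\delta)\hat\Gamma,\qquad|\hat\sigma^2-\sigma^2|\le\delta'\sigma^2,\qquad\delta,\delta'\le c.\tag{6}$$
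Our upper bounds hold simultaneously for all such $\hat\sigma$, so it may be computed from the same data. Finally, $\lambda\ge0$ is any number such that the nonzero eigenvalues of $V\hat\Gamma V^T$ are at least $\lambda\sigma^2$.

### 3.1. A standard form

For $\sigma>0$, rescale so that $\sigma=1$, and change the coordinates of $z$ so that $\hat\Gamma=I$. Then $y=\theta\cdot z$ for some $\theta\ne0$, and
$$X=ZV^T+E,\qquad\mathbf y=Z\theta,\qquad Z^TZ=I,\qquad V^TV\succeq\lambda I.$$
The entries of $E$ are independent $N(0,1/n)$. Every $\theta\neq0$ can arise in this way. Define
$$M(b)=\|\theta-V^Tb\|^2+\|b\|^2=M_*+\|b-\beta\|_\Sigma^2,$$
where
$$\Sigma=VV^T+I,\qquad\beta=\Sigma^{-1}V\theta,\qquad M_*=\theta^T(I+V^TV)^{-1}\theta.$$
The vector $u_*=\theta-V^T\beta=(I+V^TV)^{-1}\theta$ satisfies $Vu_*=\beta$, $\|u_*\|^2+\|\beta\|^2=M_*$ and $\|u_*\|^2\le M_*/(1+\lambda)$.

If $\delta=0$, then $M$ is the MSEP. In general their ratio lies in $[1-\delta,1+\delta]$. Half the gradient of the MSEP at $\beta$ is $-V(\Gamma-I)u_*$, and half its Hessian lies between $(1-\delta)\Sigma$ and $(1+\delta)\Sigma$. Therefore $\mathrm{MSEP}(\beta)-\mathrm{MSEP}_{\rm opt}\le\delta^2\|u_*\|^2/(1-\delta)$, and the triangle inequality gives
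$$\sqrt{\Delta(b)}\le(1+C\delta)\frac{\|b-\beta\|_\Sigma}{\sqrt{M_*}}+\frac{C\delta}{\sqrt{1+\lambda}}.\tag{7}$$

We write $G=E^TZ$. The projection onto $\psi_1,\dots,\psi_K$ is $\Pi_+$, and $\Pi_-=I-\Pi_+$. Since $ZV^T$ has rank $K$, we have $\mu_{K+1}\le\|E\|^2$. With $\Theta_a=\max\{\ell_a,\|b_a\|^2\}$, the threshold is $T_a=2\gamma\Theta_a(1+O(\delta'))$.

We use the following Gaussian bound [19]. If an $i\times j$ matrix, $i\ge j$, has independent $N(0,1/n)$ entries, then with probability at least $1-2e^{-x^2/2}$ all its singular values are within $(\sqrt j+x)/\sqrt n$ of $\sqrt{i/n}$. Each proof applies it a bounded number of times, with $x^2=Ct$.

## 4. PLS ON AN ARBITRARY MIXTURE

We first show that the regression vector cannot become long before the rule stops.

**Lemma 1**

If $a\le m$ and $\ell_jh_j\le B$ for all $j<a$, then $\|b_a\|\le\|\beta\|+2\sqrt{B\,\ell(\beta)}$.

*Proof*

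Put $\varphi_j=\ell_j/\|w_j\|^2$, $v=\sum_{j<a}\varphi_jr_j$ and $J^2=\sum_{j<a}\varphi_j^2\|w_j\|^2$. Then $v\cdot\mathbf y=J^2$ and $\|X^Tv\|=J$, while (1) gives $\|b_a\|\le J$.

We bound $\|v\|$ by the usual proof of the weighted Hardy inequality [20]. Since $\sum_{i\le j}\|w_i\|^{-2}h_i^{-1/2}\le2\sqrt{h_j}$, the Cauchy–Schwarz inequality gives
$$\Phi_j^2\le2\sqrt{h_j}\sum_{i\le j}\varphi_i^2\|w_i\|^2\sqrt{h_i}.$$
Let $D_j=\ell_j-\ell_{j+1}$ for $j<a-1$, and $D_{a-1}=\ell_{a-1}$. Then
$$\sum_{j\ge i}D_j\sqrt{h_j}\le\sqrt B\sum_{j\ge i}\frac{D_j}{\sqrt{\ell_j}}\le2\sqrt{B\ell_i}\le\frac{2B}{\sqrt{h_i}}.$$
By (2), $\|v\|^2=\sum D_j\Phi_j^2\le4BJ^2$. Finally,
$$J^2=v\cdot X\beta+v\cdot(\mathbf y-X\beta)\le J\|\beta\|+2J\sqrt{B\,\ell(\beta)}.\qquad\square$$

**Theorem 1**

Assume (6), and let $1\le t\le cn$. For every $V$, $K$ and $\sigma\ge0$, with probability at least $1-e^{-t}$,
$$\mathrm{MSEP}(b_A)\le\Big[1+C\Big(\frac{p+t}n+\frac{\delta^2}{1+\lambda}\Big)\Big]\mathrm{MSEP}_{\rm opt}.$$

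*Proof*

If $\sigma=0$, then $A=m\le K$ and the training fit is exact. As $\hat\Gamma$ is nonsingular, the MSEP is zero.

Now use the standard form and put $\omega^2=(p+t)/n$. By (7), it suffices to prove $\|b_A-\beta\|_\Sigma^2\le C\omega^2M_*$. We have $\gamma\Theta_a\le T_a\le3\gamma\Theta_a$. With the required probability,
$$\|G\|\le C\omega,\qquad\|E\|\le C(1+\omega),\qquad\|E^TE-I\|\le C(\omega+\omega^2).$$
In particular, $\ell(\beta)=\|Zu_*-E\beta\|^2\le C(1+\omega^2)M_*$. Fix a small absolute constant $\omega_0$.

*Case 1: $\omega\ge\omega_0$.* Taking $c\le\omega_0^2/2$ in the hypothesis, we have $\gamma\ge\omega^2/2\ge\omega_0^2/2$. For $j<A$ the rule gives $\ell_jh_j\le1/\gamma$, so $\|b_A\|^2\le CM_*$ by Lemma 1.

Suppose that (5) holds at $A$. Let $\bar r=\mathbf y-X\bar b_A$ and $\bar\ell=\bar r\cdot\mathbf y=\sum\pi_j\ell_j$. Then $\bar\ell\ge\ell_A$, and $\bar\ell\ge\|\bar r\|^2$ by convexity. By (3) and (5),
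$$\bar\ell\le\frac{\|\beta\|}{\sqrt{h_A}}+\sqrt{\bar\ell\,\ell(\beta)}\le C\sqrt{\gamma M_*}\,\big(\sqrt{\bar\ell}+\sqrt{M_*}\big).$$
Hence $\ell_A\le C\gamma M_*$.

Otherwise $A=K$, and we compare with PCR as in Reference [21]. The polynomial $P(x)=\prod_{j\le K}(1-x/\mu_j)$ vanishes at $\mu_1,\dots,\mu_K$ and lies in $[0,1]$ on $[0,\mu_K]$. Thus
$$\sqrt{\ell_K}\le\|P(XX^T)\mathbf y\|\le\sqrt{\ell(\beta)}+\sqrt{\mu_{K+1}}\|\beta\|\le C\sqrt{\gamma M_*}.$$
In both situations, $M(b_A)\le(\sqrt{\ell_A}+\|E\|\|b_A\|)^2+\|b_A\|^2\le C\gamma M_*$.

*Case 2: $\omega<\omega_0$.* We have
$$S-\Sigma=VG^T+GV^T+E^TE-I,\qquad s-S\beta=Gu_*-VG^T\beta-(E^TE-I)\beta.$$
As $\|\Sigma^{-1/2}V\|\le1$, it follows that
$$\|\Sigma^{-1/2}(S-\Sigma)\Sigma^{-1/2}\|\le C\omega\le\tfrac12,\qquad\|b_m-\beta\|_\Sigma\le C\omega\sqrt{M_*},\tag{8}$$
where $b_m=S^{-1}s$. It remains to bound $\|b_A-b_m\|_S^2=\ell_A-\ell_m$.

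Both $\ell_m$ and $\|b_A\|^2\le\|b_m\|^2$ are at most $CM_*$. If (5) holds at $A$, then (3) and $S\succeq I/2$ give
$$\ell_A-\ell_m\le\ell(\bar b_A)-\ell_m\le2/h_A\le6\gamma(\ell_A-\ell_m)+C\gamma M_*.$$
This suffices, since $\gamma$ is small.

If $A=K$, the same polynomial $P$ gives
$$\|b_K-b_m\|_S\le\|P(S)b_m\|_S\le\|b_m-\beta\|_S+\|P(S)\beta\|_S.$$
Let $\lambda_K$ be the least eigenvalue of $V^TV$, and put $\tau=\min\{1,\lambda_K\}$. By (8), $\mu_j=1+O(\omega)$ for $j>K$, and $\mu_K\le(1+C\omega)(1+\lambda_K)$. Since $0\le P(\mu_j)\le1-\mu_j/\mu_K$ for $j>K$,
$$\|P(S)\beta\|_S\le C(\tau+\omega)\|\Pi_-\beta\|.$$
As $\beta$ lies in the range of $V$, we may write $\beta=(\Sigma-I)v$ with $\|v\|_\Sigma\le2\|\beta\|/\tau$. Now
$$\Pi_-\beta=\Pi_-(S-I)v-\Pi_-(S-\Sigma)v.$$
By (8) we have $\|\Sigma^{1/2}\Pi_-\|\le C$, so $\|\Pi_-\beta\|\le\min\{1,C\omega/\tau\}\|\beta\|$. Therefore $\|P(S)\beta\|_S\le C\omega\sqrt{M_*}$. $\square$

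For independent Gaussian concentrations, $\delta^2=O((K+t)/n)$ with probability $1-e^{-t}$ when $K+t\le cn$. Since $K\le p$, the factor in Theorem 1 is then $1+O((p+t)/n)$. For independent draws from any fixed distribution with finite covariance, $\delta\to0$ as $n\to\infty$, and we recover the asymptotic optimality in Reference [1].

## 5. PLS WHEN ALL COMPONENTS ARE ABOVE THE NOISE

Throughout this section we use the standard form and put
$$\eta=\sqrt{\frac{1+\gamma}\lambda},\qquad\kappa=\sqrt{\frac{K+t}n},\qquad\kappa'=\kappa+\frac\kappa{\sqrt\gamma}.$$
Inverses of $S$ are taken on the range of $\Pi_+$. Define
$$b_{\rm PCR}=S^{-1}\Pi_+s,\qquad f=S^{-1}b_{\rm PCR},\qquad g=\|\Pi_-s\|.$$

### 5.1. A formula for the prediction error

**Lemma 2**

Suppose that $t\ge1$ and $\eta,\kappa'\le c$. With probability at least $1-e^{-t}$ the following statements hold.

(i) $\mu_K\ge\Lambda:=(1-C\eta)\lambda$ and $\mu_{K+1}\le N:=C(1+\gamma)$.

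(ii) $\|b_{\rm PCR}\|^2=(1+O(\eta))M_*$, $\ \ell(b_{\rm PCR})\le(1+C\eta+C\kappa)M_*$, and $g^2=(1+O(\eta+\kappa'))\gamma M_*$.

(iii) Every $b$ satisfies $\max\{\ell(b),\|b\|^2\}\ge(1-C\eta)M_*$.

(iv) For every $b$, with $d=b_{\rm PCR}-\Pi_+b$,
$$\|b-\beta\|_\Sigma=\big(\|d+\gamma f\|_S^2+\gamma\|f\|_S^2\big)^{1/2}+O\Big((\kappa+\eta^2\sqrt\gamma)\sqrt{M_*}+\eta\|d\|_S+\sqrt{1+\gamma}\,\|\Pi_-b\|\Big).\tag{9}$$

(v) The corrected PCR vector $b^\sharp=(S-\gamma I)^{-1}\Pi_+s$ satisfies
$$\|b^\sharp-\beta\|_\Sigma\le\big((1+C\eta)\sqrt{\gamma/\lambda}+C\kappa\big)\sqrt{M_*}.$$

The idea of the correction in (v) is due to References [11,12].

*Proof*

Let $\hat V=X^TZ=V+G$ and $W=E^T(I-ZZ^T)E$. These matrices are independent, and
$$S=\hat V\hat V^T+W,\qquad s=\hat V\theta,\qquad\ell(b)=\|\theta-\hat V^Tb\|^2+b^TWb.$$
Let $U$ and $\hat U$ be orthonormal bases of the ranges of $V$ and $\hat V$. The Gaussian bound gives $\|E\|^2\le N$ and $\|U^TG\|\le C\kappa$. It also shows that the singular values of $G$ are $\sqrt\gamma+O(\kappa)$.

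Given $\hat V$, the matrix $(I-ZZ^T)E\hat U$ has singular values $1+O(\kappa)$. Given this matrix as well, the part of $W\hat U$ orthogonal to $\hat U$ is a $(p-K)\times K$ matrix of independent $N(0,1/n)$ entries, multiplied by a matrix with those singular values. Hence, for all $v$,
$$\|\hat U^T(W-I)\hat U\|\le C\kappa,\qquad\|(W-I)\hat Uv\|=(1+O(\kappa'))\sqrt\gamma\,\|v\|.\tag{10}$$
The rest of the proof is deterministic. We have $\|\hat Vv\|=(1+O(\eta))\|Vv\|$, so $\hat V^T\hat V\succeq\Lambda I$ and (i) follows.

Next we use the Davis–Kahan argument [22]. We have $S\hat U=\hat UD+(W-I)\hat U$, where $D=\hat U^T\hat V\hat V^T\hat U+I\succeq\Lambda I$. Applying $\Pi_-$ gives $\Lambda\|\Pi_-\hat U\|\le N\|\Pi_-\hat U\|+C\sqrt\gamma$. Since $\Pi_+$ and $\hat U\hat U^T$ have equal rank,
$$\|\Pi_+-\hat U\hat U^T\|=\|\Pi_-\hat U\|\le C\frac{\sqrt\gamma}\lambda,\qquad\|\Pi_+(W-I)\hat U\|\le C\Big(\kappa+\frac\gamma\lambda\Big).\tag{11}$$

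Put $u=(I+\hat V^T\hat V)^{-1}\theta$, $b^\circ=\hat Vu$ and $\zeta=(W-I)b^\circ$. Then
$$\|u\|\le\|b^\circ\|/\sqrt\Lambda,\qquad\|u\|^2+\|b^\circ\|^2=u\cdot\theta=(1+O(\eta))M_*.$$
Moreover, $s=Sb^\circ-\zeta$, so
$$\Pi_-s=S\Pi_-b^\circ-\zeta+\Pi_+\zeta,\qquad b_{\rm PCR}-b^\circ=-\Pi_-b^\circ-S^{-1}\Pi_+\zeta.$$
The first identity, with (10) and (11), gives the estimate of $g$.

For every $v$ we have $\big|\|V^Tv\|-\|v\|_S\big|\le\sqrt N\|v\|$. Thus $\|v\|_\Sigma\le\|v\|_S+C\sqrt N\|v\|$, and $\|V^Tv\|=(1+O(\eta))\|v\|_S$ on the range of $\Pi_+$. The second identity and (11) now yield
$$\|b_{\rm PCR}-b^\circ\|\le C\frac{\sqrt{\gamma M_*}}\lambda,\qquad\|b_{\rm PCR}-b^\circ\|_S+\|b_{\rm PCR}-b^\circ\|_\Sigma\le C\Big(\kappa+\eta\sqrt{\frac\gamma\lambda}\Big)\sqrt{M_*}.\tag{12}$$
Since $\ell(b^\circ)=\|u\|^2+(1+O(\kappa))\|b^\circ\|^2$, this proves (ii). Statement (iii) follows from
$$\|b^\circ\|^2\le u\cdot\theta=b^\circ\cdot b+u\cdot(\theta-\hat V^Tb)\le\|b^\circ\|\big(\|b\|+\sqrt{\ell(b)/\Lambda}\big).$$

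For (iv), the bounds just proved allow us to replace $b$ by $b^\circ-d$. Direct multiplication gives
$$\Sigma(b^\circ-d-\beta)=Gu-V(G^Tb^\circ+V^Td)-d,\tag{13}$$
and we need the $\Sigma^{-1}$ norm of this vector. The following estimates hold:

- $G^Tb^\circ=G^TGu+G^TVu$ is within $C\kappa\sqrt{M_*}$ of $\gamma u$.
- The part of $Gu$ in the range of $V$ has norm $O(\kappa\|u\|)$, and its orthogonal part has norm $(\sqrt\gamma+O(\kappa))\|u\|$.
- $\|Vv\|_{\Sigma^{-1}}=(1+O(\eta))\|v\|$ for all $v$, and $\|d\|\le C\eta\|d\|_S$.

Up to the error in (9), the required norm is therefore $(\|\gamma u+V^Td\|^2+\gamma\|u\|^2)^{1/2}$. Next,
$$\hat V(\hat V^Tf-u)=b_{\rm PCR}-b^\circ-Wf,\qquad\|f\|\le C\sqrt{M_*}/\lambda.$$
With (12) and $\|G\|\le C\sqrt\gamma$, this gives $\|V^Tf-u\|\le C\eta\sqrt{M_*/\lambda}$. Replacing $u$ by $V^Tf$ thus costs $O(\eta^2\sqrt{\gamma M_*})$. As $d$ and $f$ lie in the range of $\Pi_+$, (9) follows.

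For (v), take instead $u=(\hat V^T\hat V+(1-\gamma)I)^{-1}\theta$ and $b^\circ=\hat Vu$. Again $\|b^\circ\|^2=(1+O(\eta))M_*$, and now $s=(S-\gamma I)b^\circ-(W-I)b^\circ$. Hence (12) holds for $b^\sharp-b^\circ$. In place of (13) we have
$$\Sigma(b^\circ-\beta)=Gu-V(G^Tb^\circ-\gamma u),$$
whose $\Sigma^{-1}$ norm is at most $\sqrt\gamma\|u\|+C\kappa\sqrt{M_*}$. $\square$

### 5.2. The effect of noise on the iterations

Write $\nu=\nu_++\nu_-$, where $\nu_+$ is supported in $[\Lambda,\infty)$ and $\nu_-$ is supported in $[0,N]$. The mass of $\nu_-$ is $g^2$. We assume $g>0$ and $N<\Lambda/3$, as holds under Lemma 2.

We compare PLS with PLS on the filtered data $(X\Pi_+,Xb_{\rm PCR})$, whose measure is $\nu_+$. Denote its polynomials by $P_j$, and mark its other quantities with a plus sign. It ends with zero residual after $m_+\le K$ steps. All roots of $P_j$ are at least $\Lambda$, so $0\le P_j\le1$ on $[0,N]$. Using the filtered minimizing polynomial in (3) gives
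$$1/h_a\le1/h_a^++g^2.\tag{14}$$
Put $d_a=b_{\rm PCR}-\Pi_+b_a$ and
$$e_a^2=\|d_a\|_S^2=\int R_a(x)^2x^{-1}\,d\nu_+.$$
As is customary for conjugate gradients [8], we measure the effect of the small eigenvalues through the slope $\rho_a$.

**Lemma 3**

Suppose that $1\le a\le m$ and $H:=\max\{1,g^2h^+_{a-1}\}\le2$. Write $\rho=\rho_a$. Then all roots of $R_a$ are at least $\Lambda/3$, and
$$\|\Pi_-b_a\|\le\min\{\rho g,\sqrt2\|\Pi_+b_a\|\},\qquad\ell_a\le\ell(b_{\rm PCR})+e_a^2,\tag{15}$$
$$\rho\le\frac3\Lambda\min\big\{a,\ 2+\log_+(\Lambda^2\|b_a\|^2h_{a-1})\big\},\tag{16}$$
$$e_a^2\le\frac{H^2}\Lambda\max\Big\{g^2,\ \frac1{h_a}-g^2(1-2\rho N)_+\Big\},\tag{17}$$
$$-\rho^2g^2\le\langle d_a,f\rangle_S\le(\rho+\Lambda^{-1})e_a^2.\tag{18}$$

*Proof*

The hypothesis implies $a\le m_+$. Expand any polynomial $q$ of degree less than $a$ in $P_0,\dots,P_{a-1}$. By the Cauchy–Schwarz inequality, $q(x)^2\le h_{a-1}^+\int q^2d\nu_+$ on $[0,N]$. Hence
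$$\int q^2d\nu_-\le2\int q^2d\nu_+,\qquad\int xq^2d\nu\ge\frac\Lambda3\int q^2d\nu.\tag{19}$$
If $\tau$ is a root of $R_j$, $j\le a$, take $q=R_j/(x-\tau)$. Orthogonality gives $\int(x-\tau)q^2d\nu=0$, so $\tau\ge\Lambda/3$. Consequently, on $[0,N]$,
$$(1-\rho_jx)_+\le R_j(x)\le(1+\rho_jx)^{-1}\qquad(j\le a).\tag{20}$$
Since $b_a=q(S)s$ with $q=(1-R_a)/x$, (19) and (20) imply (15).

*Proof of (16).* The bound $3a/\Lambda$ follows from the location of the roots. For $j<a$, let $v=b_a-\bar b_j\in\mathcal K_a$. By (3) and (19),
$$\|v\|_S^2=v\cdot(s-S\bar b_j)\le\|v\|_S\sqrt{3/(\Lambda h_j)}.$$
Therefore $\ell_j-\ell_a\le\ell(\bar b_j)-\ell_a=\|v\|_S^2\le3/(\Lambda h_j)$. Equation (1) also gives $(\ell_j-\ell_a)^2h_j\le\|b_a\|^2$. By (4),
$$\rho\le\int_0^{h_{a-1}}\min\Big\{\frac3{\Lambda h},\frac{\|b_a\|}{\sqrt h}\Big\}\,dh.$$
Splitting the integral at $h=9/(\Lambda\|b_a\|)^2$ proves (16).

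*Proof of (17).* Write $R_a=\sum_{j\le a}\varphi_jP_j$, so that $\sum\varphi_j=1$. For $j<a$, orthogonality under $\nu$ gives
$$\varphi_j\|w_j^+\|^2=-\int R_aP_j\,d\nu_-\in[-g^2,0].\tag{21}$$
Thus $|\Phi_j|\le g^2h_j^+$ for $j<a$, and $\Phi_j=1$ for $j\ge a$. Applying (2) to the filtered data,
$$e_a^2=\sum_{j<m_+}(\ell_j^+-\ell_{j+1}^+)\Phi_j^2.\tag{22}$$
Put $B=\max\{g^2,1/h_a^+\}$ and $\tilde\Phi_j=\min\{1,Bh_j^+\}$. Then $|\Phi_j|\le H\tilde\Phi_j$. The increments $\tilde\varphi_j$ of $\tilde\Phi_j$ lie in $[0,B/\|w_j^+\|^2]$ and have sum at most one. For $\tilde P=\sum_{j<m_+}\tilde\varphi_jP_j$, a second use of (2) gives
$$\frac{e_a^2}{H^2}\le\int\tilde P^2x^{-1}d\nu_+\le\frac1\Lambda\sum_j\tilde\varphi_j^2\|w_j^+\|^2\le\frac B\Lambda.$$
To bound $B$, use $\bar R=\sum_{j\le a}\pi_jR_j$. By (20), $\bar R^2\ge(1-2\rho N)_+$ on $[0,N]$. Hence (3) gives
$$1/h_a^+\le\int\bar R^2d\nu_+\le1/h_a-g^2(1-2\rho N)_+.$$

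*Proof of (18).* The function $q(x)=[1-(1+\rho x)R_a(x)]/x^2$ is a polynomial of degree less than $a$. By (20), $0\le q\le\rho^2$ on $[0,N]$. Since $\int R_aq\,d\nu=0$,
$$\langle d_a,f\rangle_S=\int\frac{R_a}{x^2}\,d\nu_+=\int\frac{R_a^2}x\Big(\frac1x+\rho\Big)d\nu_+-\int R_aq\,d\nu_-.$$
Both inequalities follow. $\square$

### 5.3. The error at the stopping index

**Theorem 2**

Assume (6), $\sigma>0$, $t\ge1$, $K+t\le cn$ and $\lambda\ge C(1+\gamma)$. Put
$$L=\min\{K,\log(\lambda^2/\gamma)\},\qquad\varepsilon=\delta+\delta'+\sqrt{\frac{1+\gamma}\lambda}+\frac L{\sqrt\lambda}.$$
With probability at least $1-e^{-t}$,
$$\sqrt{\Delta(b_A)}\le(1+C\varepsilon)\sqrt{\frac{\gamma(\gamma+2)}\lambda}+C\sqrt{\frac{K+t}n}+\frac{C\delta}{\sqrt\lambda}.$$

*Proof*

If $\kappa>c\sqrt\gamma$, then $(p+t)/n\le C\kappa^2$ and Theorem 1 suffices. We may therefore assume that $\varepsilon_0=\delta'+\eta+\kappa'$ is small, and work on the event of Lemma 2.

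By parts (ii) and (iii) of that lemma, $T_a\ge(2-C\varepsilon_0)g^2$ for every $a$. Since $1/h_K\le g^2$ by (14), inequality (5) holds at $A$, even if $A=K$. It fails at $a=0$, because $\|s\|^2=\|\hat V\theta\|^2\ge\Lambda\ell_0$. Thus $A\ge1$. The failure of (5) at $A-1$, together with (14), gives
$$1/h^+_{A-1}\ge(1-C\varepsilon_0)g^2.$$
Lemma 3 therefore applies at $A$, with $H\le1+C\varepsilon_0$.

We first obtain rough bounds. By (17), $e_A^2\le CT_A/\lambda\le C\eta^2\Theta_A$. Also $\|\Pi_+b_A\|\le\|b_{\rm PCR}\|+e_A/\sqrt\Lambda$. By (15), $\Theta_A\le CM_*+C\eta^2\Theta_A$, so
$$\Theta_A\le CM_*,\qquad e_A^2\le C\gamma M_*/\lambda.$$
Since $h_{A-1}\le g^{-2}$, (16) gives $\rho_A\le CL/\lambda$.

Now (15) gives $\|\Pi_-b_A\|\le CL\sqrt{\gamma M_*}/\lambda$. Inserting these bounds and Lemma 2(ii) into the definition of $\Theta_A$, we obtain $\Theta_A\le(1+C\varepsilon+C\kappa')M_*$. Hence $T_A\le(2+C\varepsilon+C\kappa')g^2$, and (17) improves to
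$$e_A^2\le\Big(1+C\varepsilon+C\kappa'+\frac{CL(1+\gamma)}\lambda\Big)\frac{\gamma M_*}\lambda.$$
Moreover, $\|f\|_S^2\le\|b_{\rm PCR}\|^2/\Lambda\le(1+C\eta)M_*/\lambda$. By (18), $\gamma\langle d_A,f\rangle_S\le CL\gamma^2M_*/\lambda^2$. Adding these estimates,
$$\|d_A+\gamma f\|_S^2+\gamma\|f\|_S^2\le\Big[(1+C\varepsilon)\frac{\gamma(\gamma+2)}\lambda+C\kappa'\frac\gamma\lambda\Big]M_*.$$
The last term in brackets increases the square root of the bracket by at most $C\kappa'\sqrt{\gamma/\lambda}\le C\kappa$. The remainder in (9) is at most $C(\kappa+\varepsilon\sqrt{\gamma(1+\gamma)/\lambda})\sqrt{M_*}$. The theorem now follows from (7). $\square$

## 6. LEAST FAVORABLE EXAMPLES

In this section $\delta=\delta'=0$. We take $t=1$, so that the events above have probability greater than $1/2$.

### 6.1. One component and many wavelengths

Let $K=1$, $\theta=1$ and $V=v$, with $\|v\|^2=\lambda_1\ge\gamma\ge1$ and $n\ge C$. We claim that, with probability greater than $1/2$, every $a$ satisfies
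$$\Big(1+C\sqrt{\frac{\log n}n}\Big)\sqrt{\Delta(b_a)}\ge\frac{\gamma\sqrt{\lambda_1}}{\lambda_1+\gamma}-C\sqrt{\frac\gamma{\lambda_1}}-\frac C{\sqrt n}.\tag{23}$$

Here $s=v+G$, and $s\cdot b_a=1-\ell_a\in[0,1]$. With probability at least $0.9$, both $v\cdot G$ and $\|G\|^2-\gamma$ are $O(\sqrt{\lambda_1/n})$. On this event,
$$0\le\frac{v\cdot s}{\|s\|^2}=1-\frac\gamma{\lambda_1+\gamma}+O\big((n\lambda_1)^{-1/2}\big).$$
Let $\Pi$ project onto $s^\perp$, so that $\|\Pi v\|=\|\Pi G\|\le C\sqrt\gamma$. Given $s$, the law of $X$ is invariant under rotations of $\mathbb R^p$ that fix $s$, and PLS commutes with these rotations. Each nonzero $\Pi b_a$ therefore has a uniformly distributed direction in $s^\perp$. The spherical cap bound and a union bound over $a\le n$ give, with probability at least $0.9$,
$$|v\cdot\Pi b_a|\le C\sqrt{(\log n)/n}\,\|\Pi b_a\|\quad\text{for all }a.$$
Since $\beta=v/(1+\lambda_1)$, we have $\|\Pi b_a\|\le\|b_a-\beta\|_\Sigma+C\sqrt\gamma/\lambda_1$. Finally,
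$$\|b_a-\beta\|_\Sigma\ge v\cdot(\beta-b_a)\ge1-\frac1{\lambda_1}-\frac{v\cdot s}{\|s\|^2}-|v\cdot\Pi b_a|.$$
As $M_*\le1/\lambda_1$, this proves (23).

### 6.2. Two components for which every stopping index loses

Suppose that $\gamma$ is bounded, $\lambda\to\infty$ and $\lambda/p\to0$. Then $\kappa=o(\sqrt{\gamma/\lambda})$. Fix $\alpha>0$; constants in this subsection may depend on $\alpha$ and on the bound for $\gamma$. Take two orthogonal responses with squared norms $\lambda_1=(1+\alpha)\lambda$ and $\lambda_2=\lambda$, and let
$$\theta_1^2=\lambda_1,\qquad\theta_2^2=\frac{(1+\alpha)^2}{\alpha^2}\,\frac\gamma\lambda.$$
Then $M_*\to1$. We show that, on the event of Lemma 2,
$$\min_{a\ge0}\Delta(b_a)\ge(1-o(1))\Big(\frac\gamma\lambda+\frac{\gamma(1+\gamma)}{(1+\alpha)\lambda}\Big).\tag{24}$$

We first compute $\nu_+$. Since $\|E\|=O(1)$, we have $\mu_j\sim\lambda_j$ for $j=1,2$. The columns of $\hat V$ satisfy $\hat v_1\cdot\hat v_2=O(\kappa\sqrt\lambda)$. For $\{i,j\}=\{1,2\}$,
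$$(\mu_i-\|\hat v_j\|^2-1)\,\psi_i\cdot\hat v_j=(\hat v_1\cdot\hat v_2)(\psi_i\cdot\hat v_i)+\psi_i\cdot(W-I)\hat v_j.$$
By (11), $\psi_i\cdot\hat v_j=O(\kappa+\gamma\lambda^{-3/2})=o(\sqrt{\gamma/\lambda})$, and hence $(\psi_j\cdot\hat v_j)^2\sim\lambda_j$. As $s=\theta_1\hat v_1+\theta_2\hat v_2$, the two masses of $\nu_+$ are
$$\nu_1\sim\lambda_1^2,\qquad\nu_2\sim\gamma(1+\alpha)^2/\alpha^2.$$
It follows that $P_1(\mu_2)\to\alpha/(1+\alpha)$, while $P_1(\mu_1)=-P_1(\mu_2)\nu_2/\nu_1$. Therefore
$$\|w_1^+\|^2\sim\gamma\sim g^2,\qquad g^2h_1^+\to1,\qquad\ell_1^+\sim\frac\gamma\lambda,\qquad\|f\|_S^2=\sum_{j=1}^2\frac{\nu_j}{\mu_j^3}\sim\frac1{\lambda_1}.$$

*One or two latent variables.* Lemma 3 applies, with $\rho_a=O(1/\lambda)$. For $a=1$ we have $\Phi_1=1$. For $a=2$, the polynomials in (21) tend to one uniformly on $[0,N]$, so $\Phi_1\to-1$. This change of sign is the overshoot mentioned in the introduction. In both cases, (22) gives $e_a^2\ge(1-o(1))\gamma/\lambda$.

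By (18), $\langle d_a,f\rangle_S\ge-O(\gamma/\lambda^2)$. The remainder in (9) is $o(\sqrt{\gamma/\lambda})+O(\eta e_a)$, where $e_a\le\|d_a+\gamma f\|_S+\gamma\|f\|_S$. Thus (9) gives the bound in (24).

*Three or more latent variables.* The trial polynomial $(1-x/\mu_1)(1-x/\mu_2)(1-x/N)$ has square at most $1-x/N$ on $[0,N]$. Hence $\ell_a\le\ell(b_{\rm PCR})-g^2/N$. On the other hand,
$$\ell_a\ge\|\mathbf y-Xb_{\rm PCR}-X\Pi_-b_a\|^2\ge\ell(b_{\rm PCR})-2g\|\Pi_-b_a\|.$$
So $\|b_a-b_{\rm PCR}\|\ge g/(2N)$. By (9), $\|b_{\rm PCR}-\beta\|_\Sigma=O(\sqrt{\gamma/\lambda})$, and therefore $\Delta(b_a)\ge c\gamma$.

Finally $\Delta(b_0)\to\infty$, which completes the proof of (24).

### 6.3. Random responses

The next two examples use the standard Bayesian argument for minimax lower bounds. They apply to any method $\hat b$, even one that knows $Z$ and $\sigma$. Given $Z$, the data depend on $V$ only through $V+G$. We use the fact that a noncentral $\chi^2$ variable is stochastically larger than a central one.

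*One component.* Let $\theta=1$, $J\ge10$ and $v\sim N(v_0,JI/n)$, where $\|v_0\|=\sqrt\lambda+J\sqrt\gamma$. By Markov's inequality, with probability at least $1-1/J$,
$$\sqrt\lambda\le\|v\|\le\sqrt\lambda+2J\sqrt\gamma.$$
Since $\beta=M_*v$ and $M_*=1/(1+\|v\|^2)$,
$$\Delta(\hat b)\ge\frac{\mathrm{dist}(v,\mathrm{Span}\,\hat b)^2}{1+\|v\|^2}.$$
Given the data, $v$ is Gaussian with covariance $JI/((J+1)n)$. Let $q_p$ be the $0.1$ quantile of $\chi^2_{p-1}$. With joint probability at least $0.8$, we have $\|v\|^2\ge\lambda$ and
$$\Delta(\hat b)\ge\frac J{J+1}\,\frac{q_p/n}{1+(\sqrt\lambda+2J\sqrt\gamma)^2}.\tag{25}$$
Here $q_p\ge cp$ for $p\ge2$, and $q_p\sim p$ as $p\to\infty$.

*$K$ strong components.* Let $\|\theta\|=1$ and $V=\sqrt\tau\,U+G'$, where $U$ has orthonormal columns and $G'$ is an independent copy of $G$. Let $\tau\to\infty$ with $n,p,K$ fixed. In probability, the least eigenvalue of $V^TV$ tends to infinity, $\tau M_*\to1$, $\tau\|\beta\|^2\to1$ and $\tau\|u_*\|^2\to0$.

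If $\|\hat b\|^2\le1/(4\tau)$, then $\Delta(\hat b)\ge\|\hat b-\beta\|^2/M_*\ge1/4-o(1)$. Otherwise we use that the entries of $V$, given the data, are independent Gaussians with variance $1/(2n)$. Then $\|V^T\hat b-\theta\|^2$ is stochastically at least $\chi_K^2/(8n\tau)$. Since $\Delta(\hat b)\ge\|V^T\hat b-\theta+u_*\|^2/M_*$, for large $\tau$ we have, with joint probability at least $0.8$,
$$V^TV\succeq\lambda I\quad\text{and}\quad\Delta(\hat b)\ge cK/n.\tag{26}$$

In each example, averaging shows that some fixed $V$ with $V^TV\succeq\lambda I$ gives the stated bound with probability greater than $1/2$.

### 6.4. The worst-case error

Fix $n$, $p$, $K\le p$ and $\lambda$. Consider all mixtures with at most $K$ components, known $\sigma>0$ and signal-to-noise ratio at least $\lambda$, together with all training concentrations for which $\hat\Gamma=\Gamma$. Methods may use the true number of components.

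Let $\mathcal R(\hat b)$ be the supremum over this class of the median of $\Delta(\hat b)$. We compare three quantities:

- $\mathcal R_{\rm PLS}$, the infimum of $\mathcal R(b_{\hat a})$ over all data-dependent choices $\hat a$;
- $\mathcal R_{\rm PCR}$, the value for PCR with the true number of components;
- $\mathcal R_*$, the infimum over all methods of choosing a regression vector.

**Theorem 3**

Put $L_0=\min\{K,\log_+(n/p)\}$ and
$$\Psi=\frac Kn+\frac{\gamma(1+\gamma)}{1+\gamma+\lambda}.$$

(a) If $K\le cn$, then for every $\lambda\ge0$,
$$c\Psi\le\mathcal R_{\rm PLS}\le\mathcal R(b_A)\le C\Psi+C\gamma\min\Big\{1,\frac{L_0^2}{(1+\lambda)^2}\Big\}.$$
In particular, both quantities have order $\Psi$ if $p\ge n$, if $\lambda\ge L_0^2$, or if $\lambda\le1$.

(b) Consider a sequence with $K\ge2$ and
$$\frac Kn\to0,\qquad\frac{1+\gamma+L_0^2}\lambda\to0,\qquad\frac{K\lambda}{p(1+\gamma)}\to0.$$
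Then
$$\mathcal R_{\rm PLS}\sim\mathcal R(b_A)\sim\frac{\gamma(\gamma+2)}\lambda,\qquad\mathcal R_{\rm PCR}\sim\frac{\gamma(\gamma+1)}\lambda.$$
The lower bound for PLS holds even if the number of latent variables is chosen with knowledge of the true MSEP. If also $K\lambda/p\to0$, then $\mathcal R_*\sim\gamma/\lambda$.

*Proof*

(a) Theorem 1 gives $\mathcal R(b_A)\le C\gamma$, which is $O(\Psi)$ when $\lambda\le C(1+\gamma)$. For larger $\lambda$, use Theorem 2 with $L\le L_0+2\log\lambda$. Since $L_0=0$ for $\gamma\ge1$, it gives $\mathcal R(b_A)\le C\Psi+C\gamma L_0^2/\lambda^2$. These two bounds prove the upper estimate.

By (26) and (25) with $J=10$,
$$\mathcal R_*\ge c\Big(\frac Kn+\frac\gamma{1+\gamma+\lambda}\Big);$$
for $p=1$, (26) alone suffices. This proves the lower estimate when $\gamma$ is at most any fixed constant. When $\gamma$ exceeds a large enough constant, (23) with $\lambda_1=\max\{\lambda,\gamma\}$ gives
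$$\sqrt{\mathcal R_{\rm PLS}}\ge c\gamma/\sqrt{\lambda_1}-C/\sqrt n.$$
Together with $\mathcal R_{\rm PLS}\ge cK/n$, this yields $\mathcal R_{\rm PLS}\ge c\Psi$.

(b) The assumptions give $\varepsilon\to0$, $\kappa'\to0$ and $\kappa^2=o(\gamma(1+\gamma)/\lambda)$. Theorem 2 gives the upper bound for $b_A$. For the lower bound, pass to a subsequence on which either $\gamma\to\infty$ or $\gamma$ is bounded. In the first case use (23) with $\lambda_1=\lambda$. In the second use (24), and then let $\alpha\downarrow0$. Both estimates hold for all $a$ simultaneously.

For PCR, apply (9) with $d=0$ and $\Pi_-b=0$. We always have $\|f\|_S^2\le(1+o(1))M_*/\lambda$. Asymptotic equality holds for one component of strength $\lambda$, since then $\|f\|_S^2=\|b_{\rm PCR}\|^2/\mu_1$ and $\mu_1\sim\lambda$.

If $K\lambda/p\to0$, then $\kappa^2=o(\gamma/\lambda)$, and Lemma 2(v) gives $\mathcal R_*\le(1+o(1))\gamma/\lambda$. The matching lower bound follows from (25), with $J$ first fixed and then sent to infinity. $\square$

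As an illustration, take $K=2$, $n=p^2$ and $\lambda=\sqrt p$, with $p\to\infty$. All the conditions of part (b) hold. PCR is then asymptotically minimax, whereas PLS has twice the minimax excess error even with the best number of latent variables.

## 7. SUMMARY

We have extended the optimality of PLS under Beer's law to finite training sets with Gaussian white noise. With the rule (5) and under (6), the relative excess error is $O(p/n+\delta^2)$ for every mixture, with an absolute constant. Under the conditions of Theorem 3(b), the same rule has the smallest worst-case leading term available to PLS. This term exceeds that of PCR by $p/(n\lambda)$, a difference that an infinite training set does not reveal.

The analysis has three main limitations. The term $K/n$ is determined only up to a constant. For $p\ll n$ and $1\ll\lambda\ll L_0^2$, the two bounds in Theorem 3(a) do not match. Finally, the example of Section 6.2 uses a designed training set, and we do not claim that its loss occurs for every distribution of the concentrations.
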